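# Private Community Sensing: Constant-Factor Submodular Selection with Pure Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A community sensing service decides which privately held sensors to probe. That decision is itself a disclosure. Whether one car is probed depends on where the others are, so even an owner who is never contacted can be exposed. We show that this leak can be controlled at a cost that does not grow with the size of the problem. For any nondecreasing submodular objective given by a value oracle, any budget of $k$ probes and any $\varepsilon\in(0,1]$, a trusted arbitrator can select sensors in polynomial time, with pure joint $\varepsilon$-differential privacy and expected value at least $c\,\varepsilon\cdot\mathrm{OPT}$. The constant $c>0$ is absolute, though extremely small in our proof. There is no additive error, and no dependence on the population size, the number of locations, the budget or the range of values. The selection can safely precede any differentially private analysis of the chosen records. We also show that no private policy guarantees more than an $O(\min\{k\varepsilon,\sqrt\varepsilon\})$ fraction of the optimum, so the linear dependence on $\varepsilon$ is optimal for bounded $k$.

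## 1. Introduction

Krause, Horvitz, Kansal and Zhao [16] proposed building sensing applications from devices owned by the public, such as the GPS receivers in cars. They modeled the value of a set of probes as a submodular function, and showed that greedy selection keeps its $1-1/e$ guarantee [21] when sensor locations are random. They also suggested injecting *selection noise* to protect owners, possibly through a trusted arbitrator. Their experiments indicated that this protection is affordable, but they did not define privacy formally or bound its cost.

Differential privacy [6] is now the standard definition, and private submodular maximization is well studied [8, 9, 20]. In that literature the candidates are public, and the people being protected only determine the objective. In community sensing the candidates themselves are private. The known additive errors are of order $k/\varepsilon$ times one person's largest contribution, multiplied by the logarithm of the number of possible candidates. Here the entire optimum is at most $k$ times one person's largest contribution, so such bounds are vacuous.

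We ask whether selection noise can protect every owner while keeping a fixed fraction of the optimal value, however large the community. For a budget on the number of probes, the answer is yes. Our main contributions are:

- A polynomial-time policy, run by a trusted arbitrator, with pure joint $\varepsilon$-differential privacy and approximation ratio $\Omega(\varepsilon)$ for every nondecreasing submodular objective and $\varepsilon\le1$ (Theorem 3.6).
- A method for proving pure privacy of a many-round process without paying for each round. We bound the privacy loss under the *posterior* distribution of the hidden rounds, given an arbitrary output.
- End-to-end differential privacy for selection followed by private analysis, with an application to traffic monitoring when the variance reduction objective is submodular.
- An upper bound of $O(\min\{k\varepsilon,\sqrt\varepsilon\})$ on the ratio of any private policy, regardless of running time (Theorem 5.1).

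## 2. Private Selection Challenge

### 2.1. Formalization of Private Selection

**Value of information.** Let $\mathcal U$ be a possibly infinite set of sensor records, with a public total order. A record may contain an identifier, a location and a reading. The objective $F$ is a public function on finite subsets of $\mathcal U$, with $F(\emptyset)=0$. We write $F(j)=F(\{j\})$ and $F(j\mid\mathcal B)=F(\mathcal B+j)-F(\mathcal B)$. We assume that $F$ is nondecreasing and submodular, i.e., $F(j\mid\mathcal B)$ is nonnegative and nonincreasing in $\mathcal B$. We access $F$ through an exact value oracle.

The private input is a population $\mathcal W\subseteq\mathcal U$ of at most $n$ sensors. The bound $n$ is public. A *policy* $S$ returns a random set $S(\mathcal W)\subseteq\mathcal W$ that always has at most $k$ elements, where $1\le k\le n$.

**Model of privacy.** The output cannot hide a sensor that it contains, but the *rest* of the output can. This is joint differential privacy [15], in its version for adding or removing a record.

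**Definition 2.1.** *A policy is $\varepsilon$-private if, for all $\mathcal W$ with $|\mathcal W|<n$, all $u\notin\mathcal W$ and all $\mathcal B\subseteq\mathcal W$,*
$$e^{-\varepsilon}P\big(S(\mathcal W)=\mathcal B\big)\le P\big(S(\mathcal W+u)-u=\mathcal B\big)\le e^{\varepsilon}P\big(S(\mathcal W)=\mathcal B\big).$$
*It is $C$-dominated if the right inequality holds with $C$ in place of $e^\varepsilon$.*

A change of location is a removal followed by an addition, so it is protected with parameter $2\varepsilon$. The definition also protects whatever the service later publishes through a private analysis.

**Proposition 2.2.** *If $S$ is $\varepsilon$-private and $M$ is $\varepsilon'$-differentially private under adding or removing a record, then $M(S(\mathcal W))$ is $(\varepsilon+\varepsilon')$-differentially private.*

Indeed, the laws of $M(S(\mathcal W+u))$ and $M(S(\mathcal W+u)-u)$ are within a factor $e^{\varepsilon'}$, and the latter is within a factor $e^\varepsilon$ of the law of $M(S(\mathcal W))$.

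### 2.2. Problem Specification

Let $\mathrm{OPT}=\max\{F(\mathcal B):\mathcal B\subseteq\mathcal W,\ |\mathcal B|\le k\}$. A policy has *ratio* $\alpha$ if $\mathbb E F(S(\mathcal W))\ge\alpha\,\mathrm{OPT}$ for every population. We seek an efficient $\varepsilon$-private policy whose ratio depends only on $\varepsilon$.

## 3. Optimizing Private Selection

We first select sensors at a given *price* $\tau>0$ per probe, and then choose the price privately. The proofs for this section are in the Appendix.

**Capping the value of a sensor.** One very valuable sensor can make many others redundant. To limit this effect, we work with
$$g(\mathcal B)=\min_{\mathcal D\subseteq\mathcal B}\big\{F(\mathcal D)/\tau+|\mathcal B\setminus\mathcal D|\big\}.$$
This classical construction gives a nondecreasing submodular function with $g(\emptyset)=0$, $g\le F/\tau$ and all marginal values in $[0,1]$ [7]. It can be evaluated in strongly polynomial time by submodular minimization [14].

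Given a vector $x$ of *masses* in $[0,1]$, let $Z(x)$ contain each sensor $j$ independently with probability $x_j$. Let $G(x)=\mathbb E\,g(Z(x))$ be the multilinear extension [3], and put
$$m_j(x)=\partial_jG(x)=\mathbb E\,g(j\mid Z(x)-j),\qquad H_{uj}(x)=-\partial_u\partial_jG(x)\quad(u\ne j).$$
Both quantities lie in $[0,1]$. The marginal value $m_j$ does not depend on $x_j$ and is nonincreasing in the other coordinates. The *overlap* $H_{uj}=H_{ju}$ depends on neither $x_u$ nor $x_j$.

**Thinning the population.** Our algorithm doubles the sampling rate in each round and randomly drops sensors that have become redundant. Let
$$T=\lceil\log_2(2n+1)\rceil,\qquad \Delta_t=\frac{2^t}{2^T-1},\qquad \varphi(m)=\min\Big\{1,\ \tfrac14+\tfrac12\ln(1+7m)\Big\}.$$
Then $\sum_{t<T}\Delta_t=1$, $\sum_{r\le t}\Delta_r<2\Delta_t$ and $n\Delta_0\le\frac12$. The function $\varphi$ is nondecreasing, satisfies $\frac14\le\varphi(m)\le\frac14+\frac72m$, and equals $1$ for $m\ge\frac12$.

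A *random prefix* of a sequence consists of its first $K$ entries, where $K$ is uniform on $\{0,\dots,k\}$. If the sequence is shorter than $K$, we take all of it.

**Algorithm 3.1.** *The input is a price $\tau$ and a set $\mathcal A$ of at most $n$ sensors, each with $F(j)\ge\tau$. Start with $x^0=0$ and active set $\mathcal A_0=\mathcal A$. In round $t=0,\dots,T-1$, using independent coins:*

1. *Set $x^{t+1}=x^t+\Delta_t\mathbf 1_{\mathcal A_t}$. Give each $j\in\mathcal A_t$ a ticket for round $t$ with probability $\Delta_t/2$.*
2. *Keep each $j\in\mathcal A_t$ in $\mathcal A_{t+1}$ with probability*
$$s_j^t=(1-\Delta_t/8)\,\varphi(\bar m_j^t),\qquad\text{where }\ \bar m_j^t=\int_0^1m_j(x^t+\lambda\Delta_t\mathbf 1_{\mathcal A_t})\,d\lambda .$$

*Order the ticket holders by the round of their first ticket, breaking ties by the public order. Output a random prefix.*

We write $\kappa_j^t=1-s_j^t$ for the drop probability. Note that $s_j^t\ge7/32$ and $\kappa_j^t\ge\Delta_t/8$.

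**Privacy Guarantee.** Overlap is symmetric, so any influence of $u$ on the active sensors is matched by a fall in $u$'s own marginal value. That value can fall by at most one over the whole run.

To make this precise, call $(x,\mathcal A)$ a *state* for round $t$ if $0\le x_j\le\sum_{r<t}\Delta_r$ for all $j$. We treat an absent sensor as inactive with mass zero. For a sensor $u$ and $j\in\mathcal A-u$, let
$$h^t_{uj}=\Delta_t\int_0^1H_{uj}(x+\lambda\Delta_t\mathbf 1_{\mathcal A})\,d\lambda .$$

**Lemma 3.1.**

*(a) We have $h^t_{uj}\le\Delta_t$ and $\sum_{j\in\mathcal A-u}h^t_{uj}=m_u(x)-m_u(x+\Delta_t\mathbf 1_{\mathcal A})$. Hence, on every run,*
$$\sum_{t<T}\ \sum_{j\in\mathcal A_t-u}h^t_{uj}\le1.$$

*(b) Two states that differ only in the mass and activity of $u$ have the same $h^t_{uj}$. Marking the second state by primes, we have for $j\in\mathcal A-u$*
$$|s_j-s_j'|\le\frac{7h^t_{uj}}{1+7\min\{\bar m_j,\bar m_j'\}}\le7h^t_{uj}.$$
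*If $u$ has at least as much mass throughout the round in the second state, then $s_j'\le s_j$.*

This lemma controls differences of probabilities, whereas pure privacy concerns their ratios. An early drop can have probability of order $1/n$, and a run containing many unlikely drops can reveal a great deal about $u$.

The drops are hidden, however. The key step is to show that *no output, however unusual, makes an unlikely drop much more likely*. Let the *lifetime* $\ell_j$ be the round in which $j$ is dropped, with $\ell_j=T$ if it is never dropped. Since $m_j$ does not depend on $x_j$, the numbers $s_j^t$ and $\kappa_j^t$ are determined for all $t<T$ by the other lifetimes $\ell_{-j}$. Let $L$ be the set of issued tickets, viewed as (round, sensor) pairs.

**Lemma 3.2.** *Let $\Gamma=2e^{32}$. For every sensor $j$ and $t<T$, and all values of $\ell_{-j}$ and $L$ for which the conditioning event has positive probability,*
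$$P\big(\ell_j=t\ \big|\ \ell_j\ge t,\ \ell_{-j},\ L\big)\le\Gamma\kappa_j^t .$$

Under the posterior, the factor $\kappa_j^t$ cancels the small denominator in the likelihood ratio of a drop. What remains sums to a constant by Lemma 3.1.

**Lemma 3.3.** *At every price, Algorithm 3.1 is $C_1$-dominated as a function of $\mathcal A$, where $C_1=2\exp(399\,\Gamma)$.*

**Performance Guarantee.** Define the *load* of Algorithm 3.1 as
$$N_\tau(\mathcal A)=\mathbb E\min\{\|x^T\|_1,\ k\}.$$
A high load means that many worthwhile probes were found. A low load means that little of value was left out.

**Lemma 3.4.** *Let $\mathcal B$ be the output of Algorithm 3.1, and let $\mathcal O\subseteq\mathcal A$ with $|\mathcal O|\le k$.*

*(a) $\mathbb EF(\mathcal B)\ge\tau N_\tau(\mathcal A)/648$.*

*(b) If $N_\tau(\mathcal A)\le3k/8$, then $\mathbb EF(\mathcal B)\ge\frac1{12}\big(F(\mathcal O)/4-k\tau\big)$.*

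*(c) If $F(j)\ge k\tau$ for all $j\in\mathcal O$, then $N_\tau(\mathcal A)\ge7|\mathcal O|/16$.*

The logarithmic shape of $\varphi$ also makes the load insensitive to any one sensor.

**Lemma 3.5.** *For any two inputs $\mathcal A$ and $\mathcal A+u$, we have $|N_\tau(\mathcal A+u)-N_\tau(\mathcal A)|\le8$.*

**Choosing the price.** We look for a price at which the load passes from low to high. For $\tau\in\{2^i:i\in\mathbb Z\}$, define
$$\mathcal W_\tau=\{j\in\mathcal W:\tau\le F(j)\le4k^2\tau\},\qquad N(\tau)=N_\tau(\mathcal W_\tau),$$
and let $b(\tau)$ be the number of $j\in\mathcal W$ with $F(j)>4k^2\tau$. The *score* of $\tau$ is
$$\sigma(\tau)=\min\Big\{N(\tau)-\frac k{16},\ \ \frac{3k}8-N(2\tau),\ \ \frac k2-b(\tau)\Big\}.$$
Call $\tau$ a *candidate* if $\mathcal W_\tau\cup\mathcal W_{2\tau}\ne\emptyset$. Each sensor belongs to this union for at most $D=4+2\log_2k$ prices. Let $C=176\,C_1$.

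**Algorithm 3.2.**

1. *Retain each sensor independently with probability $\varepsilon/C$. Run the remaining steps on the retained population.*
2. *With probability $1/2$, sort the sensors by decreasing $F(j)$, breaking ties by the public order, output a random prefix, and stop.*
3. *Otherwise, give each candidate $\tau$ weight $e^{\sigma(\tau)/8}$, give a null option weight $D$, and draw one option in proportion to its weight. For the null option, output $\emptyset$. For a candidate $\tau$, choose $\tau'\in\{\tau,2\tau\}$ uniformly and run Algorithm 3.1 on $(\tau',\mathcal W_{\tau'})$.*

**Theorem 3.6.** *There is an absolute constant $c>0$ such that, for every nondecreasing submodular $F$ with $F(\emptyset)=0$, all $1\le k\le n$ and all $\varepsilon\in(0,1]$, Algorithm 3.2 has an implementation with the following properties.*

**Privacy:** *It is $\varepsilon$-private.*

**Accuracy:** *It always selects at most $k$ sensors, and for every population of at most $n$ sensors,*
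$$\mathbb EF(S(\mathcal W))\ge c\,\varepsilon\cdot\mathrm{OPT}.$$

**Computation Load:** *It uses $\mathrm{poly}(n)$ oracle calls, real arithmetic operations (including $\exp$ and $\ln$) and random draws.*

The implementation estimates marginal values and loads by sampling. The sampling error does not introduce a failure probability into the privacy guarantee.

## 4. Case Study: Traffic Monitoring

**Disclosure by greedy selection.** Consider $k\ge2$ roads of demand $1$, and let $F$ be the total demand observed. Cars $a_i$ and $b_i$ both observe road $i$. Car $a_i$ also observes a side street of demand $0.2$, and $b_i$ observes a different one of demand $0.1$. The greedy algorithm probes $a_1,\dots,a_k$.

Now add a car $u$ that observes the side streets of all the $a_i$, together with a new road of demand $2$. The greedy algorithm probes $u$ and $k-1$ of the $b_i$. Each of these other probes reveals that $u$ is present.

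**Known locations.** The objective in [16] is the demand-weighted variance reduction $R$ of a Gaussian process on the road network. As in that work, assume that $R$ is nondecreasing, submodular and normalized to $[0,1]$. Submodularity is a real assumption here, since it does not hold for every covariance.

If the arbitrator knows the locations of the cars, then $F(\mathcal B)$ is $R$ evaluated at the locations of $\mathcal B$, and Theorem 3.6 applies directly. By Proposition 2.2, a differentially private speed map computed from the selected cars protects every driver, whether probed or not.

**Uncertain availability.** Suppose instead that each record specifies a location distribution, that locations are independent, and that $F$ is the expectation of $R$. Attach $M$ independently sampled locations to each record. Let $\hat F$ be the average of $R$ over the $M$ resulting scenarios.

The function $\hat F$ is nondecreasing and submodular on the extended records, and can be evaluated exactly. Algorithm 3.2 is private for every fixed choice of samples, and hence also after averaging over them.

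For $\eta\in(0,1)$, Hoeffding's inequality and a union bound show that $M=O(\eta^{-2}(k\log(n+1)+\log(1/\eta)))$ samples give $|\hat F-F|\le\eta$ on all sets of size at most $k$, with probability at least $1-\eta$. The expected value is then at least $c\,\varepsilon\,\mathrm{OPT}-3\eta$.

## 5. Limits of Private Selection

**Theorem 5.1.** *Let $\varepsilon\in(0,1]$, $s=\lfloor1/\varepsilon\rfloor+1$ and $n\ge ks$. There is an additive objective for which no $\varepsilon$-private policy has ratio above $ek\varepsilon$. There is a coverage objective for which none has ratio above $(1+e)\sqrt\varepsilon$.*

*Proof.* Let $\alpha$ be the ratio. Adding at most $s-1\le1/\varepsilon$ sensors reduces the probability of selecting a given existing sensor by at most a factor $e$.

For the first claim, give sensor $j\in\{1,\dots,s\}$ the value $\Lambda^j$, with $\Lambda>1$. On the population $\{1,\dots,j\}$, the policy must select $j$ with probability at least $\alpha-s/\Lambda$. On $\{1,\dots,s\}$ it therefore selects each sensor with probability at least $(\alpha-s/\Lambda)/e$. The budget gives $\alpha\le ek/s+s/\Lambda$, which is at most $ek\varepsilon$ for large $\Lambda$.

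For the second claim, take $k$ roads with $s$ possible sensors each, and let $F$ count the roads observed. Independently, each road has all its sensors with probability $\sqrt\varepsilon$, and otherwise has one uniformly chosen sensor. Thus $\mathrm{OPT}=k$.

Let $p_j$ be the probability that $j$ is selected when it is alone on its road and the other roads are random. When its road is full, it is selected with probability at least $p_j/e$. The budget gives $\sqrt\varepsilon\sum_jp_j/e\le k$. The expected value is therefore at most $\sqrt\varepsilon\,k+\sum_jp_j/s\le(1+e)\sqrt\varepsilon\,k$. ∎

The best ratio that holds for all budgets is thus $\Theta(\varepsilon)$, and polynomial time suffices to attain it. For large $k$, our bounds leave a gap between $\varepsilon$ and $\sqrt\varepsilon$.

## 6. Discussion

**Other applications:** Theorem 3.6 applies whenever individuals' records are selected under a cardinality constraint by a fixed nondecreasing submodular criterion. An example is choosing training data to cover a public set of features. Debenedetti et al. [4] showed that data-dependent filtering can invalidate the guarantee of subsequent private training. Hu et al. [13] bounded the additional privacy cost of certain non-private preprocessing steps in terms of their sensitivity. With our policy, selection adds at most $\varepsilon$ to the privacy parameter on every dataset.

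**Related work:** The closest algorithms are those for private submodular maximization over a public ground set [8, 9, 20], which have the additive errors described in Section 1. Jointly private algorithms are known for matching and for convex programs [11, 12]. They obtain near-optimal solutions when supplies are large relative to one participant. In spatial crowdsourcing, To et al. [23] publish noisy location counts, and Singla et al. [22] bound the probability that a user's data is accessed. We know of no earlier constant-factor guarantee for general submodular selection under Definition 2.1.

McMeel and Yoshida [18] showed that greedy-type algorithms can change $\Omega(k)$ choices after one deletion. Dütting et al. [5] maintain good solutions with few changes per update. Stability of this kind does not imply privacy, because a single changed probe can identify its cause.

Several of our tools come from earlier work:

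- Alternating sampling with pruning is familiar from parallel submodular maximization [17].
- Charging privacy loss to a quantity that telescopes for each person is due to Gupta et al. [9].
- Turning one-sided domination into pure privacy by subsampling is the approach of Ghazi et al. [8].
- The price is drawn by the exponential mechanism [19], restricted to data-supported candidates in the spirit of [1].
- Lemma 3.5 uses path coupling [2], and Lemma 3.2 resembles finite-energy arguments in percolation.

The new elements are the thinning process, in which symmetric overlap bounds each sensor's total influence, and its privacy analysis under the posterior.

## 7. Conclusions

For a nondecreasing submodular objective and a budget on the number of probes, a trusted arbitrator can provide pure joint differential privacy while losing a factor that depends only on $\varepsilon$. The policy runs in polynomial time and needs no assumption that sensors are plentiful or individually unimportant.

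Our proof gives a constant of only about $c=\exp(-e^{39})$, so the result shows how the cost of privacy scales but does not supply usable parameters. Finding a practical constant remains open. So do the exact dependence on $\varepsilon$ for large budgets, and the extensions to unequal costs and matroid constraints.

## Appendix: Proofs for Section 3

We use three elementary facts.

**(F1)** *If $j\notin\mathcal B$ and $g(j\mid\mathcal B)<1$, then $F(j\mid\mathcal B)<\tau$.*

Let $\mathcal D$ attain the minimum defining $g(\mathcal B+j)$. If $j\notin\mathcal D$, then $g(\mathcal B+j)\ge g(\mathcal B)+1$. So $j\in\mathcal D$. Using $\mathcal D-j$ to bound $g(\mathcal B)$ gives $g(j\mid\mathcal B)\ge F(j\mid\mathcal D-j)/\tau\ge F(j\mid\mathcal B)/\tau$.

**(F2)** *If a random set $\mathcal O'\subseteq\mathcal O$ contains each element with probability at least $p$, then $\mathbb EF(\mathcal O')\ge pF(\mathcal O)$.*

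Order $\mathcal O$, and let $w_j\ge0$ be the marginal value of $j$ given its predecessors. These weights sum to $F(\mathcal O)$, and submodularity gives $F(\mathcal O')\ge\sum_{j\in\mathcal O'}w_j$.

**(F3)** *Insert $u$ anywhere in a sequence of distinct sensors, take a random prefix, and delete $u$. Each outcome is at most twice as likely as it is for a random prefix of the original sequence.*

A proper prefix of length $a$ can arise only from $K\in\{a,a+1\}$, and it arises in the original sequence from $K=a$. Any $K$ that yields the whole sequence after the insertion also does so before it.

### A.1. Proof of Lemma 3.1

The bound $h^t_{uj}\le\Delta_t$ follows from $H_{uj}\le1$. Next,
$$\frac{d}{d\lambda}m_u(x+\lambda\Delta_t\mathbf 1_{\mathcal A})=-\Delta_t\sum_{j\in\mathcal A-u}H_{uj}(x+\lambda\Delta_t\mathbf 1_{\mathcal A}).$$
Integrating gives the identity in (a). Over a run, the sum telescopes to $m_u(x^0)-m_u(x^T)\le1$.

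For (b), $m_j$ is affine in $x_u$ with slope $-H_{uj}\le0$, and $H_{uj}$ does not depend on $x_u$. This gives the invariance of $h^t_{uj}$ and the monotonicity claim. During the round, the mass of $u$ lies in $[0,2\Delta_t]$ in both states, so $|\bar m_j-\bar m'_j|\le2h^t_{uj}$. Finally, for $m\le m'$,
$$\varphi(m')-\varphi(m)\le\frac12\ln\frac{1+7m'}{1+7m}\le\frac72\cdot\frac{m'-m}{1+7m}.\qquad∎$$

### A.2. Proof of Lemma 3.2

Put $\kappa_i^T=1$ and $\pi_i(r)=\kappa_i^r\prod_{t'<r}s_i^{t'}$. For fixed $\ell_{-i}$, this is a probability distribution on $\{0,\dots,T\}$. Multiplying the probabilities of all keep and drop decisions gives
$$P(\ell)=\prod_i\pi_i(\ell_i).\tag{A.1}$$

Fix $\ell_{-j}$ and $L$. As a function of $\ell_j=r$, the joint probability of $(\ell,L)$ is $\pi_j(r)V(r)U(r)$, where
$$V(r)=\prod_{i\ne j}\pi_i(\ell_i),\qquad U(r)=P(L\mid\ell).$$
We compare a lifetime $r\ge t$ with the lifetime $t$.

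*The ticket factor.* If $U(t)>0$, then $L$ gives $j$ no ticket after round $t$. Extending $j$'s life multiplies $U$ by at least $\prod_{t'<T}(1-\Delta_{t'}/2)\ge\frac12$. Thus $U(r)\ge U(t)/2$, which is also trivially true if $U(t)=0$.

*The other lifetimes.* Extending $j$'s life only increases its mass. By Lemma 3.1(b), no drop factor in $V$ decreases. A survival factor $s_i^{t'}$ decreases by at most $7h^{t'}_{ji}$ and remains at least $7/32$. It is therefore divided by at most $1+32h^{t'}_{ji}$. Lemma 3.1(a) now gives $V(r)\ge e^{-32}V(t)$.

Combining the two comparisons,
$$\sum_{r\ge t}\pi_j(r)V(r)U(r)\ \ge\ \frac{V(t)U(t)}{\Gamma}\sum_{r\ge t}\pi_j(r)\ =\ \frac{\pi_j(t)V(t)U(t)}{\Gamma\kappa_j^t}.$$
This is the claimed bound. ∎

### A.3. Proof of Lemma 3.3

Let $Q$ be the law of $(\ell,L)$ on input $\mathcal A+u$. For $j\ne u$, let $\tilde s_j^t$, $\tilde\kappa_j^t$ and $\tilde\pi_j$ be computed from the same lifetimes, with the mass of $u$ set to zero throughout. Define a second law by
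$$\tilde Q(\ell)=\pi_u(\ell_u)\prod_{j\ne u}\tilde\pi_j(\ell_j),$$
with tickets drawn given $\ell$ exactly as under $Q$. Summing over $\ell_u$ and using (A.1) shows that, under $\tilde Q$, the sensors other than $u$ behave as in a run on input $\mathcal A$. The two laws have the same support.

Let $\rho_j^t=\ln(\kappa_j^t/\tilde\kappa_j^t)$. This is nonnegative and is a function of $\ell_{-j}$. Since $s_j^t\le\tilde s_j^t$, survival factors contribute at most zero to the log-likelihood ratio. Hence
$$\ln\frac{Q(\ell,L)}{\tilde Q(\ell,L)}\le\sum_{j\ne u}\sum_{t<T}\mathbf 1[\ell_j=t]\,\rho_j^t.\tag{A.2}$$

When $\ell_j\ge t$, Lemma 3.1 gives
$$\kappa_j^t-\tilde\kappa_j^t\le7h^t_{uj}\le7\Delta_t\le56\,\tilde\kappa_j^t,$$
and therefore
$$\kappa_j^t\rho_j^t\le\frac{\kappa_j^t}{\tilde\kappa_j^t}\big(\kappa_j^t-\tilde\kappa_j^t\big)\le399\,h^t_{uj}.$$

Fix a ticket set $L$. Conditioning on $\ell_{-j}$ and applying Lemma 3.2 to $Q$,
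$$\mathbb E_Q\big[\mathbf 1[\ell_j=t]\rho_j^t\mid L\big]\le\Gamma\,\mathbb E_Q\big[\mathbf 1[\ell_j\ge t]\kappa_j^t\rho_j^t\mid L\big]\le399\,\Gamma\,\mathbb E_Q\big[\mathbf 1[\ell_j\ge t]h^t_{uj}\mid L\big].$$
Sum over $j$ and $t$. Lemma 3.1(a) holds on every run, so the conditional expectation of the right side of (A.2) is at most $399\,\Gamma$. By Jensen's inequality,
$$\frac{\tilde Q(L)}{Q(L)}=\mathbb E_Q\left[\frac{\tilde Q(\ell,L)}{Q(\ell,L)}\,\middle|\,L\right]\ge e^{-399\,\Gamma}.$$

Now sum over the tickets of $u$. Each configuration of the other sensors' tickets is at most $e^{399\Gamma}$ times as likely on input $\mathcal A+u$ as on input $\mathcal A$. Given that configuration, the tickets of $u$ can only insert $u$ into the final sequence. Fact (F3) supplies the remaining factor $2$. ∎

### A.4. Proof of Lemma 3.4

Write $x=x^T$. Let $t^*$ be the last round with $\|x^{t^*+1}\|_1\le k$, which exists because $n\Delta_0\le\frac12$. Put $y=x^{t^*+1}$.

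**From masses to probes.** We first show that
$$\mathbb EF(\mathcal B)\ge\tfrac1{12}\,\mathbb EF(Z(y)).\tag{A.3}$$
Condition on the lifetimes. Consider the possible tickets $e=(t,j)$ with $t\le t^*$, in lexicographic order. Their indicators $X_e$ are independent and have total mean at most $k/2$. Let $n_e$ be the number of issued tickets before $e$, and let $\mathcal E_e$ be their holders. The holders of the first $K$ tickets all belong to $\mathcal B$, so
$$F(\mathcal B)\ge\sum_{e=(t,j)}X_e\,\mathbf 1[n_e<K]\,F(j\mid\mathcal E_e).$$

Harris's inequality [10] states that two nonincreasing functions of independent bits are nonnegatively correlated. For fixed $K$, it applies to the last two factors, which are independent of $X_e$. Moreover,
$$P(n_e<K)\ge\frac{k-\mathbb En_e}{k+1}\ge\frac14.$$
Thus $\mathbb EF(\mathcal B)$ is at least a quarter of the expected value of the set of all ticket holders up to round $t^*$. Sensor $j$ belongs to that set independently with probability at least $1-e^{-y_j/2}\ge y_j/3$. Monotonicity and (F2) give (A.3).

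**Part (a).** Let
$$a_t=\Delta_t|\mathcal A_t|,\qquad w_t=\Delta_t\sum_{j\in\mathcal A_t}\bar m_j^t=G(x^{t+1})-G(x^t),\qquad I_t=\mathbf 1[t\le t^*].$$
All three are determined at the start of round $t$. Also, $\|y\|_1=\sum_tI_ta_t$ and $G(y)=\sum_tI_tw_t$.

Throughout round $0$, the random set $Z$ is empty with probability at least $\frac12$, and $g(\{j\})=1$ for all $j\in\mathcal A$. Hence $a_0\le2w_0$. Since $s_j^t\le\frac14+\frac72\bar m_j^t$ and $I_{t+1}\le I_t$,
$$\mathbb E[I_{t+1}a_{t+1}]\le\mathbb E\big[I_t(a_t/2+7w_t)\big].$$
Summing gives $\mathbb E\|y\|_1\le\frac12\mathbb E\|y\|_1+9\,\mathbb EG(y)$, so $\mathbb E\|y\|_1\le18\,\mathbb EG(y)$.

Either $y=x$, or $k<\|y\|_1+a_{t^*+1}\le3\|y\|_1$. In both cases $\min\{\|x\|_1,k\}\le3\|y\|_1$. Therefore
$$N_\tau(\mathcal A)\le54\,\mathbb EG(y)\le54\,\mathbb EF(Z(y))/\tau,$$
and (A.3) proves (a).

**Part (b).** Call $j$ *settled* if $x_j=1$ or $m_j(x)\le\frac12$. An unsettled sensor was dropped in a round with $\bar m_j^t\ge m_j(x)>\frac12$. In such a round its drop probability is exactly $\Delta_t/8$. Hence each $j\in\mathcal A$ is settled with probability at least $\frac78$.

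The hypothesis gives $P(\|x\|_1>k)\le\frac38$. So with probability at least $\frac12$, sensor $j$ is settled and $y=x$. Given such a run, $F(j\mid Z(y))<\tau$ with probability at least $\frac12$. This is immediate if $x_j=1$, and otherwise follows from Markov's inequality and (F1).

Let $\mathcal O'=\{j\in\mathcal O:F(j\mid Z(y))<\tau\}$. Submodularity gives $F(Z(y))\ge F(\mathcal O')-k\tau$, and (F2) gives $\mathbb EF(\mathcal O')\ge F(\mathcal O)/4$. Now apply (A.3).

**Part (c).** Every nonempty $\mathcal D\subseteq\mathcal O$ has $F(\mathcal D)/\tau\ge k\ge|\mathcal D|$, so $g(\mathcal O)=|\mathcal O|$. For every set $Z$ we have $g(\mathcal O)\le|Z|+\sum_{j\in\mathcal O}g(j\mid Z)$. Averaging over $Z(x)$ and using $|\mathcal O|\le k$,
$$\min\{\|x\|_1,k\}\ge\sum_{j\in\mathcal O}\big(1-(1-x_j)m_j(x)\big).$$
Each term is nonnegative, and is at least $\frac12$ when $j$ is settled. This has probability at least $\frac78$, which proves (c). ∎

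### A.5. Proof of Lemma 3.5

Let $\Phi_t(x,\mathcal A)$ be the expectation of $\min\{\|x^T\|_1,k\}$ when round $t$ starts in state $(x,\mathcal A)$. We prove by backward induction that, for every sensor $u$ and any two states differing only at $u$,
$$|\Phi_t(x,\mathcal A)-\Phi_t(x',\mathcal A')|\le1+7m_u(x).\tag{A.4}$$
For $t=T$, the left side is at most $|x_u-x'_u|\le1$.

For $t<T$, let $z$ and $z'$ be the two mass vectors after round $t$. They differ only at $u$. Couple the decisions of each $j\in\mathcal A-u$ so that they disagree with probability $|s_j-s_j'|$. Transform the first resulting state into the second in three steps, applying (A.4) for $t+1$ to each single change.

1. Switch the activity of each disagreeing $j$ with $\bar m_j\le\bar m_j'$. The mass vector is $z$, so each switch changes $\Phi_{t+1}$ by at most $1+7m_j(z)\le1+7\bar m_j$.
2. Change the mass and activity of $u$. This changes $\Phi_{t+1}$ by at most $1+7m_u(z)$.
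3. Switch the remaining disagreeing sensors. The mass vector is now $z'$, so each switch changes $\Phi_{t+1}$ by at most $1+7\bar m_j'$.

By Lemma 3.1, the expected total change is at most
$$1+7m_u(z)+\sum_{j\in\mathcal A-u}|s_j-s_j'|\big(1+7\min\{\bar m_j,\bar m_j'\}\big)\le1+7m_u(z)+7\sum_{j\in\mathcal A-u}h^t_{uj}=1+7m_u(x).$$
This proves (A.4). The lemma is the case $t=0$, since $m_u\le1$. ∎

### A.6. Proof of Theorem 3.6

Let $S_0$ denote steps 2 and 3 of Algorithm 3.2, with exact probabilities. We analyze $S_0$, then its implementation, and finally the subsampling in step 1.

**Domination of $S_0$.** Step 2 is $2$-dominated by (F3).

In step 3, adding $u$ preserves all existing candidates. By Lemma 3.5, it changes their scores by at most $8$, and their weights by at most a factor $e$. The total weight therefore shrinks by at most a factor $e$, and each existing candidate becomes at most $e^2$ times as likely. Given such a candidate, the output is $C_1$-dominated by Lemma 3.3.

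There are at most $D$ new candidates. For each of them, $u$ is the only sensor eligible at $\tau$ or $2\tau$. Its score is thus at most $1$, its weight is at most $e$, and its output is empty once $u$ is deleted. The new candidates and the null option together are at most $e(1+e)<11$ times as likely as the null option was without $u$. Hence $S_0$ is $11C_1$-dominated.

**Accuracy of $S_0$.** Let $\mathcal O$ be optimal, and let $\mathcal P$ consist of the first $\lceil k/2\rceil$ sensors in the order of step 2 (or all sensors, if there are fewer). With probability at least $\frac14$, the output contains $\mathcal P$. We may therefore assume $F(\mathcal P)<\mathrm{OPT}/2$.

Then $F(\mathcal O\setminus\mathcal P)>\mathrm{OPT}/2$, so some sensor outside $\mathcal P$ has value above $\mathrm{OPT}/(2k)$. Consequently $|\mathcal P|\ge k/2$, and
$$\mathrm{OPT}/(2k)<F(j)\le\mathrm{OPT}\qquad\text{for all }j\in\mathcal P.$$

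*Some candidate has a high score.* Let $\tau_0$ be the power of two in $(\mathrm{OPT}/(4k^2),\ \mathrm{OPT}/(2k^2)]$. Then $\mathcal P\subseteq\mathcal W_{\tau_0}$, and Lemma 3.4(c) gives $N(\tau_0)\ge7k/32>3k/16$. Since $N(\tau)=0$ for $\tau>\mathrm{OPT}$, there is a largest price $\tau_1\ge\tau_0$ with $N(\tau_1)\ge3k/16$. It is a candidate, and $b(\tau_1)=0$. Hence $\sigma(\tau_1)\ge k/8$.

*A positive score is drawn with constant probability.* If a candidate has $b(\tau)=r$, then $\mathcal W_\tau\cup\mathcal W_{2\tau}$ contains the sensor of rank $r$ or the sensor of rank $r+1$. There are thus at most $2D$ candidates for each $r$. The candidates with nonpositive score have total weight at most
$$2D\sum_{r\ge0}\min\{1,e^{(k/2-r)/8}\}\le2D(k+10).$$
Step 3 therefore draws a positive score with probability at least
$$\frac{e^{k/64}}{e^{k/64}+D(2k+21)}.$$
This is positive for all $k\ge1$ and tends to $1$, so it is bounded below by an absolute constant.

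*Every positive score suffices.* Suppose $\sigma(\tau)>0$. If $k\tau>\mathrm{OPT}/40$, then $N(\tau)>k/16$ and Lemma 3.4(a) show that the run at $\tau$ has expected value at least $\mathrm{OPT}/(40\cdot16\cdot648)$.

Otherwise $k\tau\le\mathrm{OPT}/40$. Since $b(\tau)<k/2$, every sensor of value above $4k^2\tau$ lies in $\mathcal P$. Thus every member of $\mathcal O\setminus\mathcal P$ outside $\mathcal W_{2\tau}$ has value below $2\tau$, and
$$F\big((\mathcal O\setminus\mathcal P)\cap\mathcal W_{2\tau}\big)\ge\mathrm{OPT}/2-2k\tau.$$
As $N(2\tau)<3k/8$, Lemma 3.4(b) shows that the run at $2\tau$ has expected value at least
$$\tfrac1{12}\big(\mathrm{OPT}/8-\tfrac52k\tau\big)\ge\mathrm{OPT}/192.$$
Each run is chosen with probability $\frac12$. So $S_0$ has ratio at least some absolute constant $c_0>0$.

**Implementation.** Replace each $\bar m_j^t$ by the average of $M$ fresh samples of $g(j\mid Z(x^t+\lambda\Delta_t\mathbf 1_{\mathcal A_t})-j)$, with $\lambda$ uniform on $[0,1]$. The decisions remain independent given the state. Since $\varphi$ is $\frac72$-Lipschitz, each decision probability changes by at most $2/\sqrt M$.

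The exact keep and drop probabilities are all at least $1/(40n)$, and a run makes at most $nT$ decisions. So for a suitable $M=\mathrm{poly}(n)$, the probability of *every* pair $(\ell,L)$ is within a factor $e^{1/(8n)}$ of its exact value. In particular, each load changes by at most $\frac14$.

There are at most $nD$ candidates. Estimate the required loads by averaging independent runs. If all estimates are within $1$ of the exact loads, every option in step 3 is drawn with probability within a factor $e^{1/4}$ of its exact probability.

All scores lie in $[-n,n]$, so each exact probability is at least $e^{-O(n)}$. By Hoeffding's inequality, $\mathrm{poly}(n)$ runs make the probability of any inaccurate estimate less than one tenth of the smallest exact probability. The unconditional probability of every option is then within a factor $2$ of its exact value.

Using fresh randomness for the final run, we obtain a polynomial-time policy $\hat S_0$ whose output probabilities are all within a factor $4$ of those of $S_0$. It has ratio at least $c_0/4$, and it is $C$-dominated for $C=16\cdot11\,C_1$.

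**Subsampling.** Let $S$ apply $\hat S_0$ after retaining each sensor with probability $p=\varepsilon/C$. Conditioning on whether $u$ is retained gives
$$(1-p)\,P(S(\mathcal W)=\mathcal B)\le P(S(\mathcal W+u)-u=\mathcal B)\le(1+pC)\,P(S(\mathcal W)=\mathcal B).$$
Since $1-p\ge1-\varepsilon/2\ge e^{-\varepsilon}$ and $1+pC\le e^\varepsilon$, the policy $S$ is $\varepsilon$-private.

By (F2), the optimum of the retained population has expectation at least $p\,\mathrm{OPT}$. The theorem follows with $c=c_0/(4C)$. ∎
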